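# A Berry–Esseen Type Bound for the Smoothed Grenander Estimator at Almost Every Point, and Exact Individual Rates under Shape Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The normal approximation for the kernel smoothed Grenander estimator is usually justified by assuming that the density has two derivatives. We show that monotonicity alone suffices at almost every point and for almost all sample sizes. Take a nonnegative, even, compactly supported kernel of bounded variation and the bandwidth $(\log n/n)^{1/3}$. For every decreasing density $f$ and almost every $y$ with $f(y)>0$, the usual normal confidence interval for $f(y)$ is asymptotically valid along a set of sample sizes of logarithmic density one, which may depend on $f$ and $y$. Its length is of order $n^{-1/3}(\log n)^{-1/6}$. No estimator has a faster rate in this sense, and the exceptional sample sizes cannot be removed. We also determine the $L_1$ rates at a fixed density for bounded coordinatewise decreasing densities on $[0,1]^d$ ($s=1$) and for log-concave densities on $\mathbb R^d$ ($s=2$). A nonincreasing sequence $r_n$ is an eventual lower bound for the error of each estimator at some fixed density if and only if $\sum_n n^{2s/d-1}r_n^{2+4s/d}<\infty$.

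**Keywords:** Berry–Esseen, Grenander estimator, Integral test, Kernel, Log-concave density.

**Mathematics Subject Classification (2010):** 62G05, 62G07, 62G20.

## 1. Introduction

A shape constraint is attractive because it allows a density to be estimated without smoothness assumptions. Let $X_1,\dots,X_n$ be a sample from a nonincreasing density $f$ on $(0,\infty)$, with empirical distribution function $F_n$. The Grenander estimator $\tilde f_n$ is the left derivative of the least concave majorant $\hat F_n$ of $F_n$. Where $f'(y)<0$, its error is of order $n^{-1/3}$ and its limit law is not normal (Prakasa Rao (1969)). Its smoothed version is

$$\hat f_n(y)=\frac1{h_n}\int K\Big(\frac{y-x}{h_n}\Big)\,d\hat F_n(x),$$

where $K$ is a kernel and $h_n$ is a bandwidth. See Mammen (1991) and Durot and Lopuhaä (2014).

Lotfi Colvani and Zamini (2022) gave a Berry–Esseen type bound for the studentized $\hat f_n(y)$, with a view to confidence intervals. They assume that $f''$ is bounded and that $nh_n^3/(\log n)^4\to\infty$. Van der Vaart and van der Laan (2003) studied kernel smoothing under one derivative, with $h_n$ of order $n^{-1/3}$. Banerjee et al. (2019) obtained normal limits at rates faster than $n^{-1/3}$ by averaging isotonic estimators, under additional smoothness, and showed that the maximal risk deteriorates.

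These results leave a basic question open. Can a bandwidth fixed in advance give valid normal intervals for $f(y)$, of length $o(n^{-1/3})$, when only monotonicity is known? A monotone function is differentiable almost everywhere, but this only makes the bias $o(h_n)$, with no rate.

We answer the question. For the kernels specified below, suppose that $nh_n^3\to\infty$ and $nh_n^3=O(\log n)$. Then, for every decreasing density and almost every $y$ with $f'(y)<0$,

$$\sup_{x\in\mathbb R}\Big|P\Big[\sqrt{nh_n}\big(\hat f_n(y)-f(y)\big)\le x\hat\sigma_n(y)\Big]-\Phi(x)\Big|\to0$$

along a set of $n$ of logarithmic density one. Here $\hat\sigma_n^2(y)=\hat f_n(y)\int K^2$. At almost every other point where $f>0$, the normal interval has at least its nominal coverage in the same sense. The conclusion fails if $nh_n^3/\log n\to\infty$, and no estimator improves on the resulting rate $n^{-1/3}(\log n)^{-1/6}$.

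This rate comes from an integral test, and we prove that such a test governs $L_1$ estimation in every dimension. The minimax rate is $n^{-1/(d+2)}$ for uniformly bounded decreasing densities on a cube (Birgé (1987), Biau and Devroye (2003)). For log-concave densities, Kur et al. (2019) obtained the rate $n^{-2/(d+4)}$ up to logarithms. For each class we construct one estimator that beats the stated power of $n$ at every density, and we determine by how much it can be beaten.

Superefficiency at every parameter is known in smoothness classes (Brown et al. (1997)). Lower bounds at a fixed function, valid along subsequences, are given by Birgé (1986) and Györfi et al. (2002, Chapter 3). Our lower bound uses their idea of superposing perturbations at many scales, but it holds almost surely for all large $n$. To our knowledge, the bandwidth threshold and the integral tests for these shape constraints are new.

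Section 2 contains the results, and the Appendix contains the proofs.

## 2. Main results

We begin with some notation. Lebesgue measure is written $|\cdot|$. The *logarithmic means* of a sequence $x_n$ are $(\log N)^{-1}\sum_{n\le N}x_n/n$. A set of integers has *logarithmic density one* if the logarithmic means of its indicator tend to one. It has *upper logarithmic density one* if this holds along a subsequence.

Let $\Delta_n(y)$ be the supremum displayed in the Introduction, and put $\sigma^2(y)=f(y)\int K^2$. For a fixed $z>0$, the normal interval of nominal level $2\Phi(z)-1$ has coverage probability

$$p_n(y)=P\Big[\sqrt{nh_n}\,|\hat f_n(y)-f(y)|\le z\hat\sigma_n(y)\Big].$$

The distance of $f$ from a straight line near $y$ is measured by

$$\beta_y(h)=\frac1h\ \inf_{l\ \mathrm{affine}}\ \sup_{|x-y|\le2h}|f(x)-l(x)|,\qquad 0<h<y/2,$$

with $\beta_y(h)=\infty$ for $h\ge y/2$. Finally, set

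$$\kappa_n=\frac{f(y-h_n)-f(y+h_n)}{2h_n},\qquad \Lambda_n=nh_n^3\kappa_n^2 .$$

**Assumptions**

$\mathbf{H_1}$ $h_n\to0$ and $nh_n^3\to\infty$.

$\mathbf{H_2}$ $nh_n^3=O(\log n)$.

$\mathbf{H_3}$ For large $n$, $nh_n^3$ is nondecreasing and $n^\gamma h_n$ is nonincreasing for some $\gamma>0$.

$\mathbf K$ $K$ is an even probability density of bounded variation that vanishes outside $[-1,1]$.

$\mathbf F$ $f$ is a nonincreasing density on $(0,\infty)$.

**Theorem 2.1.** *Suppose that $\mathbf F$, $\mathbf K$ and $\mathbf{H_1}$ hold, that $f(y)>0$, and that $f$ is differentiable at $y$. Along any sequence of $n$ on which $\Lambda_n\to\infty$, and in particular along all $n$ if $f'(y)<0$,*

$$\Delta_n(y)=O\Big(\frac{(\log\Lambda_n)^{2/3}}{\Lambda_n^{1/6}}\Big)+O(h_n)+O\Big(\sqrt{nh_n^3}\,\beta_y(h_n)\Big).$$

If $f''$ is bounded and $f'(y)<0$, the last term is $O(n^{1/2}h_n^{5/2})$, and the first is that of Lotfi Colvani and Zamini (2022) with $\log(nh_n^3)$ in place of $\log n$. This change makes the range $\mathbf{H_2}$ accessible.

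**Theorem 2.2.** *Suppose that $\mathbf F$, $\mathbf K$, $\mathbf{H_1}$ and $\mathbf{H_2}$ hold. For almost every $y$ with $f(y)>0$, there is a set of integers of logarithmic density one, depending on $f$ and $y$, along which*

*(a) $\liminf p_n(y)\ge2\Phi(z)-1$ for every $z>0$;*

*(b) $\Delta_n(y)\to0$ if $f'(y)<0$.*

The next theorem shows that this is sharp. Fix $\varepsilon\in(0,1)$. Call $(f,G)$ a *regular pair* if $f$ is a continuously differentiable density on $[0,1]$ with $f'<0$ and $1/4\le f\le2$, and $G\subset[0,1]$ has $|G|\ge1-\varepsilon$.

**Theorem 2.3.** *Suppose that $\mathbf K$ and $\mathbf{H_1}$ hold.*

*(a) There is a regular pair such that $\liminf_np_n(y)=0$ for almost every $y\in G$.*

*(b) If $nh_n^3/\log n\to\infty$, there is a regular pair such that the logarithmic means of $p_n(y)$ have lower limit zero for almost every $y\in G$.*

*(c) Suppose also that $\mathbf{H_3}$ holds. If $\sum_nn^{-2}h_n^{-3}=\infty$, then for every $f$ satisfying $\mathbf F$ there is a subsequence along which (a) and (b) of Theorem 2.2 hold at almost every $y$ with $f(y)>0$. If the series converges, there is a regular pair with $\int_Gp_n(y)\,dy\to0$.*

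**Remark 2.4.** *For $nh_n^3=(\log n)^a$ with $a>0$, Theorem 2.2 applies when $a\le1$. When $a>1$, the coverage can tend to zero, in measure, on most of the support of a continuously differentiable density.*

We turn to arbitrary estimators and dimensions. Let $\mathcal F_{1,d}$ be the class of bounded densities on $[0,1]^d$ that are nonincreasing in each coordinate. Let $\mathcal F_{2,d}$ be the class of all log-concave densities on $\mathbb R^d$. For $s\in\{1,2\}$, put

$$\alpha=\frac sd,\qquad q=4\alpha+2,\qquad \psi_n=n^{-s/(2s+d)}(\log n)^{-d/(4s+2d)} .$$

An estimator $g_n(x)$ is a jointly measurable real function of $x$ and the first $n$ terms of an i.i.d. sequence. For positive nonincreasing $r_n$, consider the condition

$$\sum_nn^{2\alpha-1}r_n^{q}<\infty. \tag{2.1}$$

**Theorem 2.5.** *Suppose that (2.1) holds. For any estimators $g_n$, there are $f\in\mathcal F_{s,d}$ and $G\subset[0,1]^d$ with $|G|\ge1-\varepsilon$ such that, almost surely under $f$,*

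$$\big|\{x\in G:\ |g_n(x)-f(x)|\le Rr_n\}\big|\to0\qquad\text{for every }R>0.$$

*The density $f$ is supported on $[0,1]^d$, where it is of class $C^s$ and $1/4\le f\le2$. For $s=1$ its partial derivatives are negative.*

For an integer $A$, let $\mathcal F^A$ consist of the $f\in\mathcal F_{s,d}$ with $f\le A$ if $s=1$, and with $f(x)\le Ae^{-\|x\|/A}$ if $s=2$. These subclasses exhaust $\mathcal F_{s,d}$, because every log-concave density has an exponential envelope (Cule and Samworth (2010), Lemma 1).

**Theorem 2.6.** *There are estimators $f_n^*$ with values in $\mathcal F_{s,d}$ such that, for every $A$,*

$$\sup_{f\in\mathcal F^A}\ \sum_{n\ge1}n^{2\alpha-1}E\|f_n^*-f\|_1^{q}<\infty .$$

*Moreover, $E\|f_n^*-f\|_1=o(n^{-s/(2s+d)})$ for every $f\in\mathcal F_{s,d}$.*

**Corollary 2.7.** *(a) Let $r_n$ be positive and nonincreasing. If (2.1) holds, then any estimators satisfy $\|g_n-f\|_1/r_n\to\infty$ a.s. for some $f\in\mathcal F_{s,d}$. Otherwise, $\liminf\|f_n^*-f\|_1/r_n=0$ a.s. for every $f\in\mathcal F_{s,d}$.*

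*(b) For every $f\in\mathcal F_{s,d}$, almost surely, $\|f_n^*-f\|_1=o(\psi_n)$ along a random set of logarithmic density one.*

*(c) For any estimators $g_n$ and any $\omega_n\to\infty$, there are $f$ and $G$ as in Theorem 2.5 and a set of upper logarithmic density one along which*

$$\frac{\omega_n}{\psi_n}\|g_n-f\|_1\to\infty\ \ a.s.,\qquad \int_GP\Big[|g_n(x)-f(x)|\le\frac{\psi_n}{\omega_n}\Big]dx\to0 .$$

**Remark 2.8.** *For $s=d=1$ we have $\psi_n=n^{-1/3}(\log n)^{-1/6}$. Thus part (c) shows that no estimator has a faster rate, in the sense of Theorem 2.2, than $\hat f_n$ with $h_n=(\log n/n)^{1/3}$. The coverage in Theorem 2.2 is not uniform in $f$. The $f_n^*$ are minimum distance estimators, different from $\hat f_n$, and we make no claim about their computation.*

## Appendix

We write $h=h_n$, and $C$ denotes a constant that may change from line to line. We use the standard fact that a nonnegative sequence whose logarithmic means tend to zero tends to zero along a set of logarithmic density one. Two auxiliary results come first.

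**Lemma 2.9.** *Suppose that $\mathbf F$ holds, and let $x,\ell>0$ and $\zeta\ge f(x)$. There is a random variable $\Gamma=\Gamma(x,\ell,\zeta)$ such that*

$$F_n(t)-F_n(x)\le\int_x^t\min(f,\zeta)+\Gamma\Big(1+\frac{|t-x|}\ell\Big),\qquad t\ge0, \tag{2.2}$$

$$F_n(t)-F_n(x)\ge\int_x^tf-\Gamma\Big(1+\frac{t-x}\ell\Big),\qquad t\ge x, \tag{2.3}$$

$$P(\Gamma>u)\le8\exp\Big(-\frac{nu^2}{64(\zeta\ell+u)}\Big),\qquad u>0. \tag{2.4}$$

**Proof.** Keep each $X_i$ independently with probability $\min(1,\zeta/f(X_i))$. Let $\nu(t)$ be $n^{-1}$ times the number of kept points in $[0,t]$, minus its mean $\int_0^t\min(f,\zeta)$. Put

$$\Gamma=\sup_{t\ge0}\frac{|\nu(t)-\nu(x)|}{1+|t-x|/\ell}.$$

All points to the right of $x$ are kept, so (2.2) and (2.3) hold.

Let $N$ be the number of kept points in $I_k=[x-2^k\ell,x+2^k\ell]\cap[0,\infty)$, and let $m=EN/n\le2^{k+1}\zeta\ell$. The oscillation of $\nu$ on $I_k$ is at most $|N/n-m|+2ND_N/n$, where $D_N$ is the Kolmogorov statistic of these $N$ points. Apply Bernstein's inequality to the first term. For the second, use $P(D_N>v\mid N)\le2e^{-2Nv^2}$ (Massart (1990)) on the event $N\le n(m+\lambda)$. It follows that the oscillation exceeds $\lambda$ with probability at most $4\exp\{-n\lambda^2/(8(m+\lambda))\}$.

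If $\Gamma>u$, this happens for some $k\ge0$ with $\lambda=2^{k-1}u$. Hence $P(\Gamma>u)\le4\sum_ke^{-2^kw}$, where $w=nu^2/(64(\zeta\ell+u))$. This proves (2.4) for $w\ge1$, and (2.4) is trivial for $w<1$. □

The next lemma replaces the second derivative. It is a version of the classical square function criterion for differentiability (Stein and Zygmund (1964)).

**Lemma 2.10.** *Under $\mathbf F$, for almost every $y>0$,*

$$\sum_{k:\,2^{-k}<y/2}\beta_y(2^{-k})^2<\infty .$$

**Proof.** Let $\mathcal G$ be the graph of $f$ over $[a,b]\subset(0,\infty)$, with the jumps filled by vertical segments. It is a curve of finite length. For a dyadic square $Q$ with side $\ell(Q)$, let $w(Q)$ be the width of the thinnest strip containing $\mathcal G\cap3Q$, where $3Q$ is the concentric square with three times the side. The theorem of Jones (1990) states that

$$\sum_Q\frac{w(Q)^2}{\ell(Q)}\le C\,\mathrm{length}(\mathcal G).$$

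Let $Q_k(y)$ be the dyadic square of side $2^{-k}$ that contains $(y,f(y))$. Since $|\{y:(y,f(y))\in Q\}|\le\ell(Q)$, the function $\sum_k4^kw(Q_k(y))^2$ is integrable over $[a,b]$.

Take $y\in(a,b)$ where this sum is finite and $f$ is differentiable. Choose $i$ with $2^i>2(1+|f'(y)|)$, and put $t_k=2^{-k-i}$. For large $k$, the graph over $[y-2t_k,y+2t_k]$ lies in $3Q_k(y)$. It therefore lies in a strip of width $w(Q_k(y))=o(t_k)$. The chord joining its endpoints has bounded slope and length at least $4t_k$, so the strip also has bounded slope. Hence $t_k\beta_y(t_k)\le Cw(Q_k(y))$, which gives the result. □

Since $h\beta_y(h)$ is nondecreasing, we also have

$$\beta_y(h)\le2\beta_y(2^{-k})\qquad\text{for }2^{-k-1}<h\le2^{-k}. \tag{2.5}$$

**Proof of Theorem 2.1.** Write $\kappa=\kappa_n$, $\Lambda=\Lambda_n$ and $b_n=\sqrt{nh^3}\beta_y(h)$. We may assume that $b_n\le1$. On $[y-2h,y+2h]$, the density is then within

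$$e=h\beta_y(h)\le\kappa h\Lambda^{-1/2}$$

of an affine function, whose slope is within $e/h$ of $-\kappa$.

We first prove a local form of the theorem of Kiefer and Wolfowitz (1976). Put $c=\kappa/2$ and $\ell=Bh(\log\Lambda/\Lambda)^{1/3}$, where $B$ is a large constant. Then $\ell=o(h)$ and $e=o(\kappa\ell)$. For large $n$,

$$c\ell\le f(t)-f(t+\ell)\le4c\ell\qquad\text{if }[t,t+\ell]\subset[y-2h,y+2h]. \tag{2.6}$$

Consider the $O(\Lambda^{1/3})$ points $x=y-h+i\ell$ in $[y-h,y+h]$. Since $\kappa$ is bounded and $n\kappa^2\ell^3=B^3\log\Lambda$, (2.4) allows us to choose $B$ so that

$$\Gamma(x,\ell,f(x-\ell))\le c\ell^2$$

for all these $x$, outside an event of probability $O(\Lambda^{-2/3})$. Then (2.2) and (2.6) give, for every $t\ge0$,

$$F_n(t)-F_n(x)-f(x)(t-x)\le-c\ell(|t-x|-\ell)+c\ell(\ell+|t-x|)=2c\ell^2 .$$

This affine upper bound for $F_n(t)$ also bounds $\hat F_n(t)$. For $x\le t\le x+\ell$, the left side is at least $-6c\ell^2$, by (2.3) and (2.6). Thus $0\le\hat F_n-F_n\le8c\ell^2$ on $[y-h,y+h]$.

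Let $f_n(y)=h^{-1}\int K((y-x)/h)\,dF_n(x)$. Outside the exceptional event, integration by parts gives

$$\sqrt{nh}\,|\hat f_n(y)-f_n(y)|\le C\sqrt{n/h}\,\kappa\ell^2\le C(\log\Lambda)^{2/3}\Lambda^{-1/6}. \tag{2.7}$$

As $K$ is even, $\sqrt{nh}\,|Ef_n(y)-f(y)|\le2b_n$. Differentiability at $y$ gives $nh\operatorname{Var}f_n(y)=\sigma^2(y)+O(h)$. By the classical Berry–Esseen theorem, the standardized $f_n(y)$ is within $O((nh)^{-1/2})=O(\Lambda^{-1/2})$ of $\Phi$. Together with (2.7), these facts prove the asserted bound for

$$T=\sqrt{nh}\,(\hat f_n(y)-f(y))/\sigma(y).$$

It remains to studentize. We have $\hat\sigma_n^2(y)/\sigma^2(y)=1+\tau T$, where $\tau=\sigma(y)/(f(y)\sqrt{nh})$. The event $T\le x\sqrt{1+\tau T}$ is the event $T\le u(x)$, where

$$u(x)=\tau x^2/2+x\sqrt{1+\tau^2x^2/4}$$

is increasing. For $|x|\le1/(2\tau)$ we have $|u(x)-x|\le\tau x^2\le|x|/2$, so $|\Phi(u(x))-\Phi(x)|\le C\tau$. By monotonicity this extends to all $x$. Since $\tau=O(\Lambda^{-1/2})$, the proof is complete. □

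The following lemma also covers points where $f'(y)=0$.

**Lemma 2.11.** *Suppose that $\mathbf F$, $\mathbf K$ and $\mathbf{H_1}$ hold, that $f(y)>0$, and that $f$ is differentiable at $y$. If, along a sequence of $n$,*

$$nh_n^3\,\beta_y(2^ih_n)^2\to0\qquad\text{for every }i\ge0, \tag{2.8}$$

*then (a) and (b) of Theorem 2.2 hold along that sequence.*

**Proof.** Part (b) follows from Theorem 2.1. For (a), we may pass to a subsequence on which $\sqrt{\Lambda_n}\to c\in[0,\infty]$. If $c=\infty$, Theorem 2.1 applies again, so let $c<\infty$. Put

$$u_n(t)=\sqrt{nh}\,(f(y+th)-f(y)),\qquad \tilde u_n(t)=\sqrt{nh}\,(\tilde f_n(y+th)-f(y)).$$

The statistic of interest is $T_n=\sqrt{nh}(\hat f_n(y)-f(y))=\int K\tilde u_n$. By (2.8), $u_n$ is within $o(1)$ of an affine function on each compact interval. Since $u_n(0)=0$ and $u_n(-1)-u_n(1)\to2c$, we get $u_n(t)\to-ct$ locally uniformly.

The formula

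$$\tilde f_n(t)=\inf_{0\le a<t}\ \sup_{b\ge t}\frac{F_n(b)-F_n(a)}{b-a}$$

and (2.2) with $\zeta=f(x)$ give

$$\tilde f_n(x+\ell)\le f(x)+2\Gamma/\ell,\qquad \tilde f_n(x-\ell)\ge f(x)-2\Gamma/\ell .$$

Take $\ell=Bh$ and $x=y+(t\mp B)h$. By (2.4), for all $t$ and all $B,v>0$,

$$\limsup P\big(|\tilde u_n(t)+ct|>cB+v\big)\le16\exp\Big(-\frac{v^2B}{256f(y)}\Big). \tag{2.9}$$

Since $\tilde u_n(1)\le T_n\le\tilde u_n(-1)$, the sequence $T_n$ is tight, and $\hat\sigma_n(y)\to\sigma(y)$ in probability. If $c=0$, letting $B\to\infty$ shows that $T_n\to0$ in probability, so $p_n(y)\to1$.

Let $c>0$ and $\delta>0$. By (2.9), there is an $M>1$ such that, with probability at least $1-\delta$ for large $n$, the function $\tilde u_n$ has a jump in $[-M,-1]$ and a jump in $[1,M]$. At the corresponding points $\hat F_n$ touches $F_n$. On this event $T_n=\Psi(Y_n)$, where

$$Y_n(t)=\sqrt{n/h}\,\{F_n(y+th)-F_n(y)-f(y)th\},\qquad \Psi(Y)=\int K\,d\hat Y,$$

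and $\hat Y$ is the least concave majorant of $Y$ on $[-M,M]$.

By the invariance principle for the local empirical process (Einmahl and Mason (1997)), $Y_n$ converges weakly in the uniform norm on $[-M,M]$ to $Y(t)=\sqrt{f(y)}\,W(t)-ct^2/2$, where $W$ is a two-sided Brownian motion. The map $\Psi$ is continuous in this norm, so $\Psi(Y_n)$ converges in law to $\Psi(Y)$.

Let $Y^\circ$ be the linear interpolation of $Y$ on a uniform grid of $[-M,M]$. The slope of its concave majorant is the $L_2$ projection of its slope onto the nonincreasing functions. Projections are contractions, so $\Psi(Y^\circ)$ is a $\sigma(y)$-Lipschitz function of a standard Gaussian vector. The reflection $t\mapsto-t$ preserves the law of $Y^\circ$ and changes the sign of $\Psi$, so zero is a median.

By the Gaussian isoperimetric inequality (Borell (1975)), a $\sigma$-Lipschitz function exceeds its median by more than $\sigma x$ with probability at most $1-\Phi(x)$. Refining the grid gives

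$$P\big(|\Psi(Y)|>x\sigma(y)\big)\le2(1-\Phi(x)),\qquad x>0.$$

Therefore $\liminf p_n(y)\ge2\Phi(z)-1-\delta$, and $\delta$ is arbitrary. □

**Proof of Theorem 2.2.** Fix a point of differentiability $y$ with $f(y)>0$ at which Lemma 2.10 holds, and fix $i\ge0$. Suppose that $n$ is large and $2^{-k-1}<h_n\le2^{-k}$. Then $\mathbf{H_1}$ gives $8^k\le n$, and $\mathbf{H_2}$ gives $n\le Ck8^k$. So the sum of $h_n^3$ over these $n$ is at most $Ck$. By (2.5), for suitable $n_0$ and $k_0$,

$$\sum_{n_0\le n\le N}\frac1n\,nh_n^3\beta_y(2^ih_n)^2\le C\sum_{k_0\le k\le\log N}k\,\beta_y(2^{i-k})^2=o(\log N).$$

The last step uses Lemma 2.10 and Kronecker's lemma. It follows that the logarithmic means of $\sum_i2^{-i}\min\{1,nh_n^3\beta_y(2^ih_n)^2\}$ tend to zero. Hence (2.8) holds along a set of logarithmic density one, and Lemma 2.11 gives the result. □

**Proof of Theorem 2.3.** We use Theorem 2.5 and Corollary 2.7 with $s=d=1$ and $g_n=\hat f_n$. Their proofs below do not depend on this one. For a regular pair and large $n$, coverage at $y$ implies $|\hat f_n(y)-f(y)|\le C(nh_n)^{-1/2}$. Thus, if $r_n$ is nonincreasing and $\sum nr_n^6<\infty$, there is a regular pair such that

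$$\int_Gp_n(y)\,dy\to0\quad\text{along }\{n:(nh_n)^{-1/2}\le r_n\}. \tag{2.10}$$

(a) Choose $N_k\uparrow\infty$ with $N_kh_{N_k}^3\ge2^k$, and put

$$r_n^6=\sum_k(N_kh_{N_k})^{-3}1\{n\le N_k\}.$$

Then $\sum nr_n^6<\infty$. Apply (2.10) along $N_k$, and then Fatou's lemma.

(b) Corollary 2.7(c), with $\omega_n=(nh_n^3/\log n)^{1/12}$, shows that $\int_Gp_n\to0$ along a set of upper logarithmic density one. Apply Fatou's lemma to the logarithmic means.

(c) If the series converges, use (2.10) with $r_n=(nh_n)^{-1/2}$ for large $n$. Suppose that it diverges, and put $w_n=n^{-2}h_n^{-3}$. By $\mathbf{H_3}$, the sum of $1/n$ over $\{n:2^{-k-1}<h_n\le2^{-k}\}$ is bounded in $k$. Let

$$x_{n,i}(y)=\min\{1,4^inh_n^3\beta_y(2^ih_n)^2\}.$$

Lemma 2.10 and (2.5) give $\sum_nw_nx_{n,i}(y)<\infty$ for almost every $y$. By dominated convergence, the $w_n$-weighted averages of $\int x_{n,i}f$ tend to zero.

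We can therefore choose $n_i\uparrow\infty$ with $\int x_{n_i,i}f\le2^{-i}$. Then $x_{n_i,i}(y)\to0$ for almost every $y$ with $f(y)>0$. Since $x_{n,i}$ is nondecreasing in $i$, (2.8) holds along $n_i$, and Lemma 2.11 applies. □

**Proof of Theorem 2.5.** *Step 1: the scales.* By (2.1) and monotonicity, $c_k=2^{\alpha k}r_{2^k}^{2\alpha+1}$ is square summable. Choose a positive square summable sequence $a_k$ with $a_k/c_k\to\infty$. Fix $0<\eta<\min(\alpha,1/2)$. Replacing $a_k$ by $\sum_i2^{-\eta|k-i|}a_i$, we may assume that $2^{-\eta}\le a_{k+1}/a_k\le2^\eta$. Put

$$\rho_k=(a_k2^{-\alpha k})^{1/(2\alpha+1)},\qquad m_k=2^k\rho_k^2=(2^ka_k^2)^{1/(2\alpha+1)}.$$

Then $\sup_k\rho_{k+1}/\rho_k<1<\inf_km_{k+1}/m_k$. Also $\rho_km_k^\alpha=a_k$ and $r_{2^k}=o(\rho_k)$.

For large $k$, let $M_k$ be the power of two in $[m_k^{1/d},2m_k^{1/d})$. Divide $[0,1]^d$ into $M_k^d$ equal cubes, the *cells of level $k$*. These partitions are nested.

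*Step 2: a random density.* On $[0,1]^d$, let

$$f_0(x)=1+\frac1d\sum_i\Big(\frac12-x_i\Big)\ \ (s=1),\qquad f_0(x)=1+\frac1d\sum_i\Big\{\frac1{12}-\Big(x_i-\frac12\Big)^2\Big\}\ \ (s=2).$$

Write $\mathbf Dg$ for the vector of all derivatives of $g$ of orders $0,\dots,s$. Choose $\delta>0$ so that every density $f$ on the cube with $\sup\|\mathbf D(f-f_0)\|\le\delta$ lies between $1/4$ and $2$, and has negative partial derivatives ($s=1$) or is concave ($s=2$). Such an $f$ belongs to $\mathcal F_{s,d}$.

Let $\chi(x)=\prod_i\sin^5(2\pi x_i)$, and let $\xi_{k,I}$ be independent and uniform on $[-1,1]$. On each cell $I$ of level $k$, put

$$W_k(x)=\rho_k\xi_{k,I}\chi(M_kx).$$

This function has integral zero on each cell, and its derivatives of orders up to three vanish on the cell boundaries. Moreover, $\|\mathbf DW_k\|\le Ca_k$, and $\mathbf DW_k$ has Lipschitz constant at most $Ca_kM_k$.

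For a small $\tau>0$, choose $k_1<k_2<\cdots$ with $m_{k_1}\ge1$ and $\sum_{k\ge k_b}a_k^2\le\tau^216^{-b}$. For $k$ in the block $[k_b,k_{b+1})$, put $S_k=\sum_{i=k_b}^k\mathbf DW_i$. Call a cell $I$ of level $k$ *active* if, for each $j\in[k_b,k]$, we have $\|S_j\|\le\delta2^{-b}$ on the whole cell of level $j$ that contains $I$. Let $W_k^\circ$ equal $W_k$ on active cells and zero elsewhere. Define

$$f=f_0+\sum_{k\ge k_1}W_k^\circ,\qquad f^{(k)}=f_0+\sum_{k_1\le i<k}W_i^\circ,\qquad \bar f=f_0+\sum_{k\ge k_1}W_k .$$

At a point off the cell boundaries, the active levels form an initial segment of each block. Hence all partial sums of $\mathbf DW_k^\circ$ from the start of block $b$ are bounded by $\delta2^{-b}$ within that block. So the series for $f$ converges in $C^s$, and $f$ and all $f^{(k)}$ are densities with the required properties.

Let $G$ be the set of points all of whose cells are active. On $G$ we have $f=\bar f$. For $j$ in block $b$, the oscillation of $S_j$ on a cell of level $j$ is at most

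$$C\sum_{i=k_b}^ja_iM_i/M_j\le C\tau4^{-b}\le\delta2^{-b-1},$$

provided that $\tau$ is small. For fixed $x$, $S_j(x)$ is a sum of independent centred vectors. Kolmogorov's inequality gives

$$P(x\notin G)\le\sum_{b\ge1}\frac{C\tau^216^{-b}}{\delta^24^{-b-1}}\le\frac\varepsilon2$$

for small $\tau$. Therefore $|G|\ge1-\varepsilon$ with probability at least $1/2$.

*Step 3: change of measure.* Let $P$ be the joint law of $\xi$ and an i.i.d. sequence drawn from $f$. Fix $R,u>0$ and consider the events

$$\mathcal E_n=\Big\{\big|\{x\in[0,1]^d:|g_n(x)-\bar f(x)|\le Rr_n\}\big|\ge u\Big\}.$$

For $2^k\le n<2^{k+1}$, let $Q$ be the law of $(\xi,X_1,\dots,X_n)$ when the sample is drawn from $f^{(k)}$ instead. Since $\|f-f^{(k)}\|_\infty\le C\rho_k$,

$$E_Q(dP/dQ)^2\le(1+C\rho_k^2)^n\le\exp(C_1M_k^d). \tag{2.11}$$

Under $Q$, the variables $\xi_{k,I}$ of level $k$ are independent of the sample and of all other levels. Condition on the latter. The variables

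$$V_I=M_k^d\,\big|\{x\in I:|g_n(x)-\bar f(x)|\le Rr_n\}\big|\in[0,1]$$

are then independent. Because $\xi_{k,I}$ is uniform, each has conditional mean at most

$$\mu_n=\int_{[0,1]^d}\min\Big\{1,\frac{Rr_n}{\rho_k|\chi(x)|}\Big\}dx\to0 .$$

The exponential Markov inequality gives $Q(\mathcal E_n)\le\exp\{(-\lambda u+e^\lambda\mu_n)M_k^d\}$ for every $\lambda>0$. Take $\lambda=(C_1+3)/u$. By (2.11) and the Cauchy–Schwarz inequality, $P(\mathcal E_n)\le\exp(-M_k^d)$ for large $n$.

Since $M_k^d$ grows at least like a power of $n$, only finitely many $\mathcal E_n$ occur, almost surely. This holds simultaneously for all rational $R$ and $u$. By Fubini's theorem, we can fix a value of $\xi$ for which it holds and $|G|\ge1-\varepsilon$. □

For the upper bound, we map the subclasses into Sobolev ellipsoids. The maps are nonlinear, since the densities themselves may be discontinuous. We use two classical devices: the diagonal parametrization of a monotone graph (Minty (1962)), and the passage from a convex body to a surrounding surface through nearest points (compare Dudley (1974)).

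**Lemma 2.12.** *For each $A$, there is a map $\theta=\theta^A:\mathcal F^A\to\ell^2$ such that, for all $f,g\in\mathcal F^A$,*

$$\|f-g\|_1\le\|\theta(f)-\theta(g)\|_2,\qquad \sum_{k\ge1}k^{2\alpha}\theta_k(f)^2\le C(A,d).$$

**Proof.** *The case $s=1$.* Let $D_f\subset\mathbb R^{d+1}$ be the set of points that lie coordinatewise below $(x,f(x))$ for some $x\in[0,1]^d$. With $\mathbf 1=(1,\dots,1)$, put

$$u_f(x)=\sup\{t:(x,0)+t\mathbf 1\in D_f\},\qquad x\in\mathbb R^d.$$

Since $D_f$ is closed under decreasing any coordinate, $u_f$ is 1-Lipschitz for the maximum norm. Also $0\le u_f(0)\le A$. The map $(x,t)\mapsto(x,0)+t\mathbf 1$ preserves volume, and $D_f$ meets $[0,1]^d\times[0,A]$ in the subgraph of $f$. Hence

$$\|f-g\|_1\le\int_{[-A,1]^d}|u_f-u_g| .$$

Multiply $u_f$ by a fixed smooth cutoff equal to one on $[-A,1]^d$, and expand the product in a Fourier series on a larger cube. Order the basis by increasing frequency. The product and its gradient are uniformly bounded, so its coefficients satisfy $\sum_kk^{2/d}c_k^2\le C$. Take $\theta_k$ to be a suitable constant multiple of $c_k$.

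*The case $s=2$.* Let $\mathbb B$ be the unit ball of $\mathbb R^{d+1}$, and let $D\subset\mathbb B$ be nonempty, compact and convex, with nearest point map $\pi$. We have $\mathbb B\subset D+2\mathbb B\subset3\mathbb B$. Let $\rho_D$ be the radial function of $D+2\mathbb B$ on the unit sphere.

The gradient of $\operatorname{dist}(x,D)^2/2$ is $\nu=x-\pi(x)$, which is Lipschitz in $x$. At $x=\rho_D(\omega)\omega$ we have $\|\nu\|=2$ and $\langle\nu,x\rangle=4+\langle\nu,\pi(x)\rangle\ge2$. The implicit function theorem gives

$$\nabla\rho_D(\omega)=-\rho_D(\omega)\,\frac{\nu-\langle\nu,\omega\rangle\omega}{\langle\nu,\omega\rangle}.$$

Thus $\rho_D$, and then $\nabla\rho_D$, are Lipschitz uniformly in $D$, so the spherical Laplacian of $\rho_D$ is uniformly bounded. The coefficients of $\rho_D$ in spherical harmonics, ordered by degree, therefore satisfy

$$\sum_kk^{4/d}c_k(D)^2\le C. \tag{2.12}$$

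Let $D'$ be another such set. The map $x\mapsto x+2\nabla\operatorname{dist}(x,D')$ sends $D\setminus D'$ into $(D+2\mathbb B)\setminus(D'+2\mathbb B)$. It does not decrease distances, because the gradient of a convex function is monotone. So it does not decrease volume. Using this also with $D$ and $D'$ interchanged,

$$|D\triangle D'|\le|(D+2\mathbb B)\triangle(D'+2\mathbb B)|\le C\|\rho_D-\rho_{D'}\|_2 . \tag{2.13}$$

Take $f\in\mathcal F^A$ to be upper semicontinuous, and put

$$D_j(f)=\frac1{(A+1)j}\big\{(x,t):\log(A/f(x))\le t\le j\big\}.$$

This is a compact convex subset of $\mathbb B$. The envelope bounds $\sup f$ from below, so $D_j(f)$ is nonempty for all $j\ge j_0=j_0(A,d)\ge1$. Since $f(x)=\int_0^\infty Ae^{-t}1\{t\ge\log(A/f(x))\}\,dt$, (2.13) and the Cauchy–Schwarz inequality give

$$\begin{aligned}\|f-g\|_1&\le C\sum_{j\ge j_0}e^{-j}j^{d+1}|D_j(f)\triangle D_j(g)|\\&\le C_2\Big(\sum_{j\ge j_0}e^{-j}\|\rho_{D_j(f)}-\rho_{D_j(g)}\|_2^2\Big)^{1/2}.\end{aligned}$$

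Let $\theta(f)$ list the numbers $C_2e^{-j/2}c_k(D_j(f))$ in order of increasing $j^2k$. The pair $(j,k)$ has position at most $2j^2k$. By (2.12), the weighted sum in the lemma is at most $C\sum_jj^{8/d}e^{-j}<\infty$. □

**Proof of Theorem 2.6.** *Step 1: the estimator.* We use the minimum distance method of Yatracos (1985), with complexity weights as in Barron and Cover (1991). Consider all indices $v=(A;v_1,\dots,v_m)$, where $\mathcal F^A$ is nonempty, $m\ge1$ and $v_k\in\mathbb Z$. Put

$$\lambda(v)=A+\sum_{k\le m}\{2+\log(1+v_k^2)\},\qquad t_v=\sqrt{\lambda(v)/n}.$$

Since $e^{-2}\sum_{j\in\mathbb Z}(1+j^2)^{-1}<1/2$, we have $\sum_ve^{-\lambda(v)}\le1$.

Let $\bar v=n^{-1/2}(v_1,\dots,v_m,0,\dots)$. Choose $g_v\in\mathcal F^A$ that minimizes $\|\theta^A(g)-\bar v\|_2$ to within $n^{-1/2}$. By Lemma 2.12, every $f\in\mathcal F^A$ satisfies

$$\|g_v-f\|_1\le2\|\theta^A(f)-\bar v\|_2+n^{-1/2}. \tag{2.14}$$

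Let $P_n$ be the empirical measure, let $B_{vw}=\{g_v>g_w\}$, and put

$$U(v)=t_v+\sup_w\Big\{\int_{B_{vw}}g_v-P_n(B_{vw})-t_w\Big\}\ge0 .$$

Let $\hat v$ be the first index, in a fixed enumeration, with $U(\hat v)\le\inf U+n^{-1/2}$. Define $f_n^*=g_{\hat v}$.

By Hoeffding's inequality and a union bound, the variable

$$Z=\sup_{v,w}\Big(\Big|P_n(B_{vw})-\int_{B_{vw}}f\Big|-t_v-t_w\Big)_+$$

satisfies $P(Z>x)\le2e^{-2nx^2}$. For every $w$,

$$U(w)\le\tfrac12\|g_w-f\|_1+2t_w+Z,$$

$$\tfrac12\|g_{\hat v}-g_w\|_1=\int_{B_{\hat vw}}(g_{\hat v}-g_w)\le U(\hat v)+2t_w+Z+\tfrac12\|g_w-f\|_1 .$$

Consequently,

$$\|f_n^*-f\|_1\le3\|g_w-f\|_1+8t_w+4Z+2n^{-1/2}. \tag{2.15}$$

*Step 2: the risk.* Fix $f\in\mathcal F^A$ and write $\theta=\theta^A(f)$. Constants now depend only on $A$ and $d$. For $j\ge0$, put

$$e_j=\sum_{2^j\le k<2^{j+1}}\theta_k^2,\qquad a_j=2^{-\alpha j}+\sum_{i\ge0}2^{-\alpha|j-i|}4^{\alpha i}e_i,\qquad N_j=\frac{2^{(2\alpha+1)j}}{a_j}.$$

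Lemma 2.12 gives $\sum_ja_j\le C$. By construction,

$$e_j\le2^j/N_j,\qquad N_0\le1,\qquad 2^{\alpha+1}\le N_{j+1}/N_j\le2^{3\alpha+1}.$$

Given $n$, choose $J$ with $N_J\le n<N_{J+1}$. Let $w=(A;w_1,\dots,w_m)$, where $m=2^{J+1}-1$ and $w_k$ is $\sqrt n\,\theta_k$ rounded towards zero. Then

$$\|\theta-\bar w\|_2^2\le\frac mn+\sum_{j>J}\frac{2^j}{N_j}\le\frac{C2^J}n .$$

Jensen's inequality on each dyadic block gives

$$\lambda(w)\le A+\sum_{j\le J}2^j\{2+\log(1+n/N_j)\}\le A+C\sum_{j\le J}2^j(J+1-j)\le C2^J .$$

It follows from (2.14) and (2.15) that

$$E\|f_n^*-f\|_1^q\le C(2^J/n)^{2\alpha+1}\le Ca_Jn^{-2\alpha}.$$

The sum of $1/n$ over $N_J\le n<N_{J+1}$ is bounded in $J$. Hence the series in the theorem is at most $C\sum_Ja_J\le C$. The second assertion holds because $a_J\to0$ and $2\alpha/q=s/(2s+d)$. □

**Proof of Corollary 2.7.** By Theorem 2.6, for every $f\in\mathcal F_{s,d}$,

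$$\sum_nn^{2\alpha-1}\|f_n^*-f\|_1^q<\infty\quad a.s. \tag{2.16}$$

Part (a) follows from (2.16) and Theorem 2.5.

For (b), note that $\psi_n^q=n^{-2\alpha}/\log n$. By (2.16) and Kronecker's lemma, the logarithmic means of $(\|f_n^*-f\|_1/\psi_n)^q$ tend to zero almost surely.

For (c), choose increasing integers $N_k\ge2^k$ such that $\omega_n^q\ge k2^k$ for all $n\ge N_k^{1/k}$. Put

$$r_n^q=n^{-2\alpha}\sum_{k\ge1}\frac{2^{-k}}{\log N_k}1\{n\le N_k\}.$$

This sequence is positive and nonincreasing, and it satisfies (2.1). We have $r_n\ge\psi_n/\omega_n$ on $\bigcup_k[N_k^{1/k},N_k]$, which has upper logarithmic density one. Theorem 2.5 and dominated convergence complete the proof. □

## Conclusions

For every decreasing density, the smoothed Grenander estimator with bandwidth $(\log n/n)^{1/3}$ gives asymptotically valid normal intervals at almost every point of the support, along sample sizes of logarithmic density one. In this sense, neither the order of the bandwidth nor the rate $n^{-1/3}(\log n)^{-1/6}$ can be improved. The integral test behind this rate also determines the $L_1$ rates at a fixed density, in every dimension, for bounded decreasing densities on a cube and for log-concave densities.
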